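# Kernel Decay and Universal Approximation by Radial-Basis-Function Networks on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks formed from translates and dilates of one kernel when the input lies in a separable Banach space. If the space has Rademacher type $p\in(1,2]$ and $1/p+1/q=1$, then every nonzero continuous kernel that is $O(\exp(-c\|x\|^q))$ gives universal approximation, provided that the smoothing factors range over an unbounded set. Kernels with bounded support do so in every separable Banach space. No symmetry or positivity is assumed. For spaces of type $p$ that contain $\ell^p$, the exponent $q$ cannot be lowered and the unboundedness cannot be dropped. In particular, the critical exponent for infinite-dimensional Hilbert space is that of the Gaussian, while for $L^1[0,1]$ and $C[0,1]$ no finite exponent suffices.

## 1 Introduction

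Park and Sandberg (1993) asked which kernels make radial-basis-function (RBF) networks universal approximators on $\mathbb R^r$. They found that very little is required: integrability, together with a mild condition on the Fourier transform. We ask the same question when the input is a signal, a field, or any other element of an infinite-dimensional space. There is then no Lebesgue measure, so their hypotheses cannot be stated. We determine what takes their place.

In what follows, $X$ is a nonzero separable real Banach space with dual $X^*$. Measures are finite Borel measures, possibly signed or complex, and $\|\mu\|$ is the total variation norm. The uniform norm is $\|\cdot\|_\infty$, and $u_+=\max(u,0)$. For a bounded Borel function $f$ we put
$$T_\mu f(z)=\int f(z+x)\,d\mu(x).$$
These operators commute, and $\|T_\mu f\|_\infty\le\|\mu\|\,\|f\|_\infty$.

The space $X$ has *type* $p\in[1,2]$ if there is a constant $C$ such that
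$$\mathbb E\Big\|\sum_i\pm x_i\Big\|^p\le C\sum_i\|x_i\|^p$$
for all finite families $(x_i)$, the signs being independent and uniform. Every Banach space has type 1, Hilbert space has type 2, and $L^r[0,1]$ has type $\min(r,2)$ for $1\le r<\infty$. The exponent conjugate to $p$ is always denoted by $q$, with $q=\infty$ when $p=1$.

Given a kernel $K:X\to\mathbb R$ and a nonempty set $\Sigma\subset(0,\infty)$ of smoothing factors, let $S(K,\Sigma)$ consist of the networks
$$x\mapsto\sum_{i=1}^M w_i\,K\Big(\frac{x-z_i}{\sigma_i}\Big),\qquad M\in\mathbb N,\quad w_i\in\mathbb R,\quad z_i\in X,\quad \sigma_i\in\Sigma .$$
The two families of Park and Sandberg are $S_1(K)=S(K,(0,\infty))$ and $S_0(K)=\bigcup_{\sigma>0}S(K,\{\sigma\})$. We write $K_\sigma=K(\cdot/\sigma)$. A family is *universal* if it is dense in $C(W)$ for every compact $W\subset X$. Kernels are not assumed to be radial unless we say so.

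In finite dimensions every nonzero continuous integrable kernel is universal, for every $\Sigma$, because the Fourier transform of a compactly supported measure is analytic. For nonintegrable kernels see Pinkus (1996).

The infinite-dimensional results known to us rely on special structure. Chen and Chen (1995) first reduce the input to finitely many samples. Sandberg (2001) and Christmann and Steinwart (2010) treat the Gaussian on inner product spaces. Ziegel, Ginsbourger, and Dümbgen (2022) treat positive definite radial kernels on Hilbert spaces, and certain positive definite kernels on Banach spaces. Gorin and Koldobsky (1987) study powers of the norm. The closest result that holds in every separable Banach space is the theorem of Preiss and Tišer (1991) that a measure is determined by its values on balls.

Our purpose is to treat arbitrary kernels. Theorem 1 shows that a decay condition, governed by the type of $X$, is sufficient when $\Sigma$ is unbounded. It also extends the Preiss–Tišer theorem from balls to all bounded Borel sets with nonempty interior. Theorem 2 supplies matching counterexamples in spaces that contain $\ell^p$. Together they give a necessary and sufficient condition, Theorem 3, for the classical function spaces. Theorems 4 and 5 show what is gained from radial symmetry and from positivity.

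## 2 Approximation Results

As in Cybenko (1989) and Park and Sandberg (1993), we use the Hahn–Banach and Riesz theorems. A vector space of continuous functions is universal exactly when no nonzero compactly supported measure annihilates it. A measure $\mu$ annihilates $S(K,\Sigma)$ exactly when $T_\mu K_\sigma=0$ for all $\sigma\in\Sigma$.

**Theorem 1.** *Let $X$ have type $p\in[1,2]$, let $\Sigma$ be unbounded, and let $K$ be bounded, continuous, and not identically zero. If $p=1$, assume that $K$ has bounded support. If $p>1$, assume that*
$$|K(x)|\le A\exp(-c\|x\|^q)$$
*for some $A,c>0$. Then no nonzero finite measure annihilates $S(K,\Sigma)$. Hence $S(K,\Sigma)$ is universal, and it is dense in $L^r(\lambda)$ for every finite positive measure $\lambda$ and every $r\in[1,\infty)$.*

The next lemma replaces the Fourier transform of $K$. It shows that if $\mu$ annihilates the translates of a rapidly decreasing function, then high powers of any modulation of $\mu$ nearly do so. The use of convolution powers to absorb polynomial factors is familiar from proofs of the Titchmarsh convolution theorem. Put $N_n(f)=\sup_x\|x\|^n|f(x)|$.

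**Lemma 1.** *Let $f$ be a Borel function with $N_n(f)<\infty$ for all $n\ge0$. Suppose that $\|\mu\|\le1$ and $T_\mu f=0$. Then for all $\ell\in X^*$ and $n\ge0$,*
$$\|T_{e^{i\ell}\mu}^{\,n}f\|_\infty\le\frac{\|\ell\|^nN_n(f)}{n!}.$$

*Proof.* For real $t$ let $\mu_t=e^{it\ell}\mu$ and $\Phi_n(t)=T_\mu^n(e^{it\ell}f)$. Then $\Phi_n$ is a smooth curve in the Banach space of bounded Borel functions, and $\|\Phi_n^{(j)}(t)\|_\infty\le\|\ell\|^jN_j(f)$. Also $\Phi_n(t)=e^{it\ell}\,T_{\mu_t}^nf$. It is therefore enough to prove that
$$\|\Phi_n(t)\|_\infty\le |t|^n\|\ell\|^nN_n(f)/n!. \tag{1}$$
This is clear for $n=0$. Assume it for $n$. Since $T_\mu T_{\mu_t}^nf=T_{\mu_t}^nT_\mu f=0$,
$$\|\Phi_{n+1}(t)\|_\infty=\|T_{\mu_t-\mu}T_{\mu_t}^nf\|_\infty\le\|\mu_t-\mu\|\,\|\Phi_n(t)\|_\infty .$$
By dominated convergence $\|\mu_t-\mu\|\to0$ as $t\to0$, so the right side is $o(|t|^n)$. Thus the derivatives of $\Phi_{n+1}$ of orders $0,\dots,n$ vanish at zero. Taylor's formula now gives (1) for $n+1$. □

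*Proof of Theorem 1.* Under either assumption on $K$ there are constants $A,B$ such that $|K|\le A$ and $N_n(K)\le A(Bn^{1/q})^n$ for $n\ge1$. Since $n!\ge(n/e)^n$,
$$N_n(K_\sigma)/n!\le A\,(eB\sigma n^{-1/p})^n. \tag{2}$$

Suppose that $\|\mu\|=1$ and $T_\mu K_\sigma=0$ for all $\sigma\in\Sigma$. Let $\nu$ be the normalized restriction of $|\mu|$ to a ball of positive $|\mu|$-measure. Measures on $X$ are determined by their Fourier transforms, so the functions $e^{i\ell}$, $\ell\in X^*$, span a dense subspace of $L^1(|\mu|)$. We can therefore write
$$\nu=\alpha+\rho,\qquad \alpha=\sum_{h=1}^Jc_he^{i\ell_h}\mu,\qquad \|\rho\|\le\tfrac1{20},\quad\|\alpha\|\le\tfrac{21}{20}.$$
Let $C=\sum_h|c_h|$ and $L=\max_h\|\ell_h\|$. Take $\sigma\in\Sigma$, $n\ge1$, and $k=2Jn$, and expand
$$T_\nu^kK_\sigma=\sum_{j=0}^k\binom kj\,T_\rho^{k-j}T_\alpha^jK_\sigma .$$

If $j<k/2$, then $\|\rho\|^{k-j}\|\alpha\|^j\le(21/400)^{k/2}\le4^{-k}$. These terms contribute at most $A2^{-k}$ in total.

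If $j\ge k/2=Jn$, every monomial in the expansion of $T_\alpha^j$ contains one of the $J$ contractions $T_{e^{i\ell_h}\mu}$ at least $n$ times. Lemma 1 and (2) then give
$$\|T_\alpha^jK_\sigma\|_\infty\le C^jA\,(eBL\sigma n^{-1/p})^n .$$
Consequently
$$\|T_\nu^kK_\sigma\|_\infty\le A2^{-k}+A\big[(1+C)^{2J}eBL\,\sigma n^{-1/p}\big]^n. \tag{3}$$
Choose $n=\lceil\Lambda\sigma^p\rceil$, with the constant $\Lambda>0$ so large that the bracket is at most $1/2$. Then the right side of (3) tends to zero as $\sigma\to\infty$ in $\Sigma$.

Let $b$ be the mean of $\nu$. Let $Z_k$ be the sum of $k$ independent vectors with law $\nu$, minus $kb$. Evaluating $T_\nu^kK_\sigma$ at $\sigma z-kb$, we obtain
$$\mathbb E\,K(z+Z_k/\sigma)\to0\qquad\text{for every }z\in X. \tag{4}$$
Now $k^{1/p}/\sigma\to(2J\Lambda)^{1/p}$. If $p<2$, Lemma 4 (in the appendix) shows that $Z_k/\sigma\to0$ in probability, so (4) gives $K(z)=0$. If $p=2$, the same lemma shows that $Z_k/\sigma$ converges in law to a centered Gaussian measure $\gamma$. Then $T_\gamma K=0$, and $K=0$ by Lemma 5 (in the appendix). In both cases we have a contradiction. The density statements follow by duality. □

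For $p<2$, continuity was used only at one point where $K$ is not zero. The conclusion about measures therefore applies, with $p=1$, to indicator functions.

**Corollary.** *Let $\Omega$ be a bounded Borel set with nonempty interior in any separable Banach space $X$, and let $\sigma_n\to\infty$. Two finite measures that agree on all the sets $z+\sigma_n\Omega$, with $z\in X$ and $n\in\mathbb N$, are equal.*

Neither the exponent $q$ nor the need for large smoothing factors has a counterpart in $\mathbb R^r$. We show next that both belong to the problem and not merely to the proof.

**Theorem 2.** *Let $p\in[1,2]$, let $X$ contain a subspace isomorphic to $\ell^p$, and let $0<\beta<\infty$. Suppose that $\beta<q$, or that $\Sigma$ is bounded. Then there is a nonzero continuous $K$ with $|K(x)|\le\exp(-\|x\|^\beta)$ for which $S(K,\Sigma)$ is not universal.*

We build the kernel and an annihilating measure together, adding a large block of coordinates at each step. For a fixed vector in a large block, a randomly chosen coordinate is usually close to zero. A displacement in that coordinate can therefore be recognized by the kernel, which uses the information to cancel the error left by the earlier blocks. Averaging over many coordinates in this way is in the spirit of the Lévy Laplacian. Some notation and two lemmas are needed.

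We may assume that $\beta>1$. Let $V$ be complex $\ell^p$, regarded as a real space. It is isomorphic to real $\ell^p$. We identify $\mathbb C^d$ with the first $d$ coordinates of $V$. Let $\mathcal F$ be the space of continuous real functions on $V$ for which all the norms
$$\|f\|_{(j)}=\sup_x|f(x)|\exp(j\|x\|^\beta),\qquad j\ge0,$$
are finite. We have
$$\|f(\cdot+y)\|_{(j)}\le \exp(2^\beta j\|y\|^\beta)\,\|f\|_{(2^\beta j)},\qquad \|f\|_{(j)}^2\le\|f\|_\infty\|f\|_{(2j)}. \tag{5}$$
By the second inequality, on bounded subsets of $\mathcal F$ uniform convergence implies convergence in $\mathcal F$.

A *stage of level $d$* is a pair $(K,\mu)$ with the following properties.

1. $K\in\mathcal F$ and $K(x)=F\big(x_1,\dots,x_d;\sum_{i>d}|x_i|^p\big)$. Here $F$ is bounded and Lipschitz on $\mathbb C^d\times[0,\infty)$, and $F(\cdot\,;u)=0$ for $u\ge1$. In particular $K$ is Lipschitz.
2. $\mu$ is a finitely supported real measure on the unit ball of $\mathbb C^d\subset V$, with $\|\mu\|\le1$. It annihilates all polynomials of degree at most two in the $2d$ real coordinates.

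Write $D_tf(x)=\int f(x+ty)\,d\mu(y)$. This operator also acts on $F$, through the first $d$ variables. For $E\subset(0,\infty)$ and $0<\epsilon<1$, let $\mathcal P(E,\epsilon)$ be the set of finite products
$$\Pi=\prod_j\big(I-c_j\epsilon^{-1}D_{t_j}\big),\qquad c_j\in[0,1],\quad t_j\in E,\quad\sum_j(\epsilon t_j)^p\le1,$$
including the empty product. We call the stage *$(E,\epsilon)$-stable* if
$$\sup_{\Pi\in\mathcal P(E,\epsilon)}\|\Pi K-K\|_{(1)}<\epsilon .$$

Call $E$ *regular* if it is nonempty and closed in $\mathbb R$, so that $\min E>0$. In that case each $\Pi$ has at most $(\epsilon\min E)^{-p}$ factors, and every $t_j$ is at most $1/\epsilon$. By (5), the family $\mathcal P(E,\epsilon)$ is then equicontinuous on $\mathcal F$, with bounds independent of $\mu$ and $d$. Since the factors commute, telescoping also gives
$$\|\Pi K-K\|_\infty\le C(E,\epsilon)\sup_{t\in E}\|D_tK\|_\infty . \tag{6}$$

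Finally, let $\omega=e^{i\pi/3}$. Given $d$, $m$, and $\epsilon$, let $e_1,\dots,e_m$ be the unit vectors in coordinates $d+1,\dots,d+m$. For $l=0,\dots,5$, let $\alpha_l$ be the uniform probability measure on the $m$ points $\epsilon\omega^le_j$. Define
$$\mu'=\mu*\alpha_3+\epsilon\sum_{l=0}^5(-1)^l\alpha_l. \tag{7}$$
Since $\sum_l(-1)^l\omega^{nl}=0$ for $|n|\le2$, the measure $\mu'$ again annihilates polynomials of degree at most two. We write $D_t'$ for the operators associated with $\mu'$.

**Lemma 2.** *Let $E$ be regular, and let $(K,\mu)$ be an $(E,\epsilon)$-stable stage of level $d$. Suppose that $\|\mu\|\le1-6\epsilon$ and that $\mu$ is carried by the ball of radius $1-\epsilon$. Let $0<\epsilon'<1$. For all large $m$ there is a $K'$ such that $(K',\mu')$ is an $(E,\epsilon')$-stable stage of level $d+m$, and*
$$\|K'-K\|_{(1)}<\epsilon,\qquad \sup_{t\in E}\|D_t'K'\|_\infty<\epsilon'.$$

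*Proof.* Let $E_h$ be the closed $h$-neighborhood of $E$ in $\mathbb R$, where $0<h<\frac12\min E$. We first note that the stage is $(E_h,\epsilon)$-stable for small $h$. Indeed, let $h_i\to0$ and $\Pi_i\in\mathcal P(E_{h_i},\epsilon)$. Along a subsequence, the number of factors is constant and the parameters converge to those of some $\Pi\in\mathcal P(E,\epsilon)$. Then $\Pi_iK\to\Pi K$ uniformly, and hence in $\mathcal F$. So the supremum in the definition of stability for $E_h$ tends to that for $E$. Fix a suitable $h$.

For $w\in\mathbb C$ put
$$\psi(w)=\big(1-\operatorname{dist}(w,E)/h\big)_+,\qquad U(w)=I-\epsilon^{-1}\psi(w)D_{|w|}.$$
Then $U(0)=I$, and for $t\in E$,
$$U(t)=I-\epsilon^{-1}D_t,\qquad U(t\omega^l)=I\quad(1\le l\le5). \tag{8}$$
For $x\in\mathbb C^d$, $a\in\mathbb C^m$, and $u\ge0$, define
$$F'(x,a;u)=(\Pi_aF)(x;u+\|a\|^p),\qquad \Pi_a=\prod_{j=1}^mU(a_j/\epsilon).$$
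Let $K'$ be the corresponding function on $V$.

At points whose new block $a$ has norm at least one, both $K$ and $K'$ vanish. At all other points $\Pi_a\in\mathcal P(E_h,\epsilon)$, and $K'$ has the same value as $\Pi_aK$. Hence $\|K'-K\|_{(1)}<\epsilon$, and each norm $\|K'\|_{(j)}$ is bounded independently of $m$.

The function $F'$ is Lipschitz in $(x,u)$ and vanishes for $u\ge1$. It is also Lipschitz in each single coordinate $a_j$, with a constant independent of $m$. To see this, put $u'=u+\sum_{i\ne j}|a_i|^p$. If $u'\ge1$, then $F'$ vanishes for every value of $a_j$. Otherwise the product of the factors with $i\ne j$ lies in $\mathcal P(E_h,\epsilon)$ and so has bounded norm. The remaining map
$$a_j\mapsto U(a_j/\epsilon)F(\cdot\,;u'+|a_j|^p)$$
is Lipschitz in the uniform norm for $|a_j|\le1$ and vanishes for $|a_j|\ge1$. This proves the claim, and $(K',\mu')$ is a stage.

For $w\in\mathbb C$, compare the two quantities
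$$F'(x,a+\epsilon we_j;u)\qquad\text{and}\qquad (U(w)F')(x,a;u+|\epsilon w|^p), \tag{9}$$
where $U(w)$ acts on $x$. They are equal when $a_j=0$. Hence they differ by at most $C|a_j|$, with $C$ independent of $m$ and of all the variables.

If $\|a\|^p\le2$, the average of this bound over $j$ is at most $C(2/m)^{1/p}$. If $\|a\|^p>2$, the second quantity in (9) is zero, and the first is zero unless $|a_j|^p>\|a\|^p-1$. That happens for at most one $j$. In both cases
$$\frac1m\sum_{j=1}^mF'(x,a+\epsilon we_j;u)=(U(w)F')(x,a;u+|\epsilon w|^p)+O(m^{-1/p}),$$
uniformly in $x,a,u,w$.

Take $w=t\omega^l$ with $t\in E$. By (7) and (8),
$$D_t'F'(x,a;u)=\Big(\big[D_t+\epsilon(U(t)-I)\big]F'\Big)\big(x,a;u+(\epsilon t)^p\big)+O(m^{-1/p}).$$
The operator in brackets is zero. Therefore $\sup_{t\in E}\|D_t'K'\|_\infty\to0$ as $m\to\infty$.

Now let $\Pi'$ range over the products in $\mathcal P(E,\epsilon')$ formed with $\mu'$. The functions $\Pi'K'-K'$ stay in a bounded subset of $\mathcal F$, and by (6) they tend uniformly to zero as $m\to\infty$. By (5), the new stage is $(E,\epsilon')$-stable for large $m$. □

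The parameter $t$ is the reciprocal of a smoothing factor. The next lemma lets us add small values of $t$. It is the only place where $\beta<q$ is used.

**Lemma 3.** *Suppose that $\beta<q$. Let $E$ be regular, and let $(K,\mu)$ be an $(E,\epsilon)$-stable stage of level $d\ge1$. Then there are $s>0$ and $\tilde K$, with $\|\tilde K-K\|_{(1)}<\epsilon$, such that $(\tilde K,\mu)$ is an $(E\cup(0,s],\epsilon)$-stable stage of level $d$.*

*Proof.* Choose $\tau\in(p,3)$ whose conjugate exponent $\tau'$ exceeds $\beta$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and write $|\cdot|$ for the Euclidean norm. By the Gelfand–Shilov theorem (in the appendix), there is an entire function $G$ of $2d$ variables such that
$$G(0)=1,\qquad |G(\xi+i\eta)|\le C\exp(-a|\xi|^\tau+b|\eta|^\tau) \tag{10}$$
for some $a,b>0$. (Translate the one-variable function along the real axis, normalize it, and take a tensor product.) Replacing $G(\zeta)$ by $G(\zeta)\overline{G(-\bar\zeta)}$, we may assume that the inverse Fourier transform $g$ of $G$ is real. Then $\int g=1$, and a shift of the contour gives
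$$|g(y)|\le C'\inf_\eta\exp(-\langle y,\eta\rangle+b|\eta|^\tau)=C'\exp(-c|y|^{\tau'}). \tag{11}$$

Convolve $K$, in its first $d$ variables, with $h^{-2d}g(\cdot/h)$. As $h\to0$, the results converge uniformly to $K$. They stay bounded in $\mathcal F$ by (5) and (11), because $\tau'>\beta$. So they converge to $K$ in $\mathcal F$. Fix a small $h$, and rename the scaled functions $g$ and $G$. By equicontinuity, $\tilde K=g*K$ then gives an $(E,\epsilon)$-stable stage with $\|\tilde K-K\|_{(1)}<\epsilon$.

Every element of $\mathcal P(E\cup(0,s],\epsilon)$ is the product of an element of $\mathcal P(E,\epsilon)$ and an element $\Pi$ of $\mathcal P((0,s],\epsilon)$. By equicontinuity again, it suffices to show that $\Pi\tilde K\to\tilde K$ in $\mathcal F$, uniformly over such $\Pi$, as $s\to0$.

The operator $\Pi$ is the Fourier multiplier with entire symbol
$$\pi(\zeta)=\prod_j\big(1-c_j\epsilon^{-1}\chi(t_j\zeta)\big),\qquad \chi(\zeta)=\int e^{i\langle y,\zeta\rangle}d\mu(y).$$
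The vanishing moments of $\mu$ give $|\chi(\zeta)|\le|\zeta|^3e^{|\zeta|}$. Since $1<\tau<3$, it follows that $1+\epsilon^{-1}|\chi(\zeta)|\le\exp(C_1|\zeta|^\tau)$ for all complex $\zeta$. Also $\sum_jt_j^\tau\le\epsilon^{-p}s^{\tau-p}$. Hence, for small $s$ and $\zeta=\xi+i\eta$,
$$|\pi(\zeta)-1|\le\exp\big(C_1\epsilon^{-p}s^{\tau-p}|\zeta|^\tau\big)-1\le C_2s^{\tau-p}\exp\big(\tfrac a2(|\xi|^\tau+|\eta|^\tau)\big).$$
Thus $(\pi-1)G$ obeys a bound of the form (10), with leading constant $O(s^{\tau-p})$. As in (11),
$$|(\Pi g-g)(y)|\le C_3s^{\tau-p}\exp(-c'|y|^{\tau'}).$$
Since $\Pi\tilde K-\tilde K=(\Pi g-g)*K$, the required convergence follows from (5). □

*Proof of Theorem 2.* Put $\epsilon_n=8^{-n}$. Start at level zero with
$$K_0(x)=(1-\|x\|^p)_+,\qquad\mu_0=0,\qquad E_0=[1,\infty).$$
In this proof, subscripts on $K$ number the stages. Given an $(E_n,\epsilon_{n+1})$-stable stage $(K_n,\mu_n)$, we proceed as follows.

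1. If $\Sigma$ is bounded, put $\tilde K_n=K_n$ and $E_{n+1}=E_n$. Otherwise $\beta<q$, and Lemma 3 gives $\tilde K_n$ and $s_n$. (For $n=0$ take $\tilde K_0=K_0$ and $s_0=1$, which is allowed because $\mu_0=0$.) We then choose *any* $t_n\in(0,s_n)$ and put $E_{n+1}=E_n\cup[t_n,s_n]$.
2. Apply Lemma 2 to $(\tilde K_n,\mu_n)$, with $E=E_{n+1}$, $\epsilon=\epsilon_{n+1}$, and $\epsilon'=\epsilon_{n+2}$. This gives $(K_{n+1},\mu_{n+1})$.

The conditions on the mass and support of $\mu_n$ hold because $\sum_{n\ge1}\epsilon_n=1/7$.

Since $\|K_{n+1}-K_n\|_{(1)}<2\epsilon_{n+1}$, the kernels converge uniformly to a continuous $K_\infty$ with $\|K_\infty\|_{(1)}<\infty$ and $K_\infty(0)\ge5/7$. All the $\mu_n$ are carried by the compact set of vectors whose $i$th block has norm at most $\epsilon_i$ for every $i$. Let $\mu_\infty$ be a weak-star limit of a subsequence.

For the polynomial $P(x)=\operatorname{Re}\sum_jx_j^3$, summed over the first block, (7) gives $\int P\,d\mu_n=6\epsilon_1^4$ for all $n\ge1$. Hence $\mu_\infty\ne0$. The last estimate of Lemma 2 gives, in the limit,
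$$\int K_\infty(z+ty)\,d\mu_\infty(y)=0\qquad\text{for all } z\in V\text{ and } t\in\textstyle\bigcup_nE_n. \tag{12}$$

If $\Sigma$ is bounded, (12) shows that the dilate of $\mu_\infty$ by the factor $\sup\Sigma$ annihilates $S(K_\infty,\Sigma)$.

If $\Sigma$ is unbounded, we must still fill the gaps between the intervals $[t_n,s_n]$. Run two copies of the construction in alternation. When one copy has to choose a left endpoint, the right endpoint of the next interval of the other copy is already determined. Choose the left endpoint below that number, and let the left endpoints tend to zero. The sets $\bigcup_nE_n$ of the two copies then cover $(0,\infty)$. On $V\oplus V$, take the tensor product of the two kernels and the product of the two measures. For each $t>0$ the integral in (12) splits into two factors, one of which vanishes. So the product measure annihilates the networks with all smoothing factors.

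Both $V$ and $V\oplus V$ are isomorphic to $\ell^p$. In either case we therefore have a closed subspace $Y\subset X$, a nonzero continuous $K_Y$ on $Y$ with $|K_Y(y)|\le C\exp(-c\|y\|^\beta)$, and a nonzero compactly supported measure on $Y$ that annihilates $S(K_Y,\Sigma)$.

Let $Q:X\to X/Y$ be the quotient map. By the Bartle–Graves theorem (in the appendix), it has a continuous right inverse $R$. Choose $\delta>0$ so that $R$ is bounded on the ball of radius $\delta$, and put
$$K(x)=K_Y(x-RQx)\,\big(1-\|Qx\|/\delta\big)_+ .$$
For fixed $z\in X$, the function $y\mapsto K(z+y)$ on $Y$ is a multiple of a translate of $K_Y$. Hence the same measure annihilates $S(K,\Sigma)$. Moreover $K$ is continuous, nonzero, and $O(\exp(-c'\|x\|^\beta))$ for some $c'>0$.

To obtain the stated bound, carry out the construction with a slightly larger exponent, still below $q$ if $\Sigma$ is unbounded, and multiply $K$ by a small constant. □

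Theorems 1 and 2 combine to give the following.

**Theorem 3.** *Let $X$ have type $p\in[1,2]$ and contain a subspace isomorphic to $\ell^p$, and let $0<\beta<\infty$. Then $S(K,\Sigma)$ is universal for every nonzero continuous $K$ with $|K(x)|\le\exp(-\|x\|^\beta)$ if and only if $\Sigma$ is unbounded and $\beta\ge q$.*

The hypotheses on $X$ hold in each of the following cases (see Albiac and Kalton 2006).

| Input space | $p$ | Exponents that guarantee universality of $S_1(K)$ |
|---|---|---|
| Infinite-dimensional Hilbert space | $2$ | exactly $\beta\ge2$ |
| $L^r[0,1]$, $2\le r<\infty$ | $2$ | exactly $\beta\ge2$ |
| $L^r[0,1]$ or $\ell^r$, $1<r<2$ | $r$ | exactly $\beta\ge r/(r-1)$ |
| $L^1[0,1]$, $\ell^1$, $C[0,1]$ | $1$ | none, although bounded support suffices |

Radial symmetry has only a small role in Park and Sandberg (1993). In infinite dimensions it removes the need for any decay. The next statement is a Banach space counterpart of their Theorem 5. It is close in content to the Preiss–Tišer theorem, and we derive it from Theorem 1.

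**Theorem 4.** *Let $\phi:[0,\infty)\to\mathbb R$ be bounded, continuous, and not constant, and let $K=\phi(\|\cdot\|)$. Then $S_1(K)$ is universal on every $X$.*

*Proof.* Let a measure $\mu$ on a compact set $W$ annihilate $S_1(K)$. Letting $\sigma\to\infty$ gives $\phi(0)\mu(W)=0$. We may therefore subtract a constant and assume that $\phi(0)=0$.

The function $v(u)=\phi(e^u)$ is bounded and nonzero, and it tends to zero at $-\infty$. We claim that its translates span a dense subspace of $C(I)$ for every compact interval $I$. Otherwise $v*\lambda=0$ for a nonzero compactly supported measure $\lambda$. The distribution $\hat v$ is then supported in the discrete set of real zeros of $\hat\lambda$. Convolving $v$ with a Schwartz function that isolates one point $\xi$ of this support gives a nonzero polynomial times $e^{i\xi u}$. This function must tend to zero at $-\infty$, which is impossible.

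It follows that $\int h(\|x-z\|)\,d\mu(x)=0$ for every continuous $h$ and every $z\notin W$. Fix a nonzero continuous $h_0$ supported in $[1,2]$, and let $\sigma>\operatorname{diam}W$. For $z\in W$, the function $h_0(\|\cdot-z\|/\sigma)$ vanishes on $W$. So $\mu$ annihilates this function for every $z\in X$. Theorem 1 with $p=1$ gives $\mu=0$. □

We turn last to the family $S_0(K)$, in which all nodes of a network share one smoothing factor. For nonnegative kernels no assumption on the space is needed.

**Theorem 5.** *Let $K\ge0$ be continuous and nonzero. Suppose that $K$ has bounded support, or that*
$$A^{-1}\exp(-b\|x\|^\beta)\le K(x)\le A\exp(-c\|x\|^\beta)$$
*for some $\beta>1$ and $A,b,c>0$. Then for every compact $W\subset X$ and every $f\in C(W)$, the distance in $C(W)$ from $f$ to $S(K,\{\sigma\})$ tends to zero as $\sigma\to\infty$. In particular, $S_0(K)$ is universal on every $X$.*

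*Proof.* By the Stone–Weierstrass theorem it suffices to take $f=e^\ell$ with $\ell\in X^*$. In the case of bounded support, translate $K$ so that $K(0)>0$.

Suppose that the distance $d_\sigma$ is positive. By duality there are positive measures $P,Q$ on $W$, of mass at most one, such that
$$T_PK_\sigma=T_QK_\sigma,\qquad d_\sigma=L_P-L_Q,$$
where $L_P=\int e^\ell dP$ and $L_Q=\int e^\ell dQ$. Since the operators commute, $T_P^kK_\sigma=T_Q^kK_\sigma$ for every $k$.

We use exponential tilting, as in Cramér's large deviation theorem. With $\nu=e^\ell P/L_P$ and $g=e^{-\ell}K_\sigma$,
$$L_P^k\,T_\nu^kg=e^{-\ell}\,T_P^kK_\sigma=e^{-\ell}\,T_Q^kK_\sigma\le L_Q^k\|g\|_\infty .$$
Let $Z_k$ be the centered sum of $k$ independent vectors with law $\nu$. By Lemma 4 and Markov's inequality, there are numbers $r_k=o(k)$, depending only on $W$, such that $\|Z_k\|\le r_k$ with probability at least $1/2$. Evaluating the last inequality at $-k$ times the mean of $\nu$ gives
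$$\Big(\frac{L_Q}{L_P}\Big)^k\ge\frac{e^{-\|\ell\|r_k}}{2\|g\|_\infty}\,\inf_{\|x\|\le r_k/\sigma}K(x). \tag{13}$$

Put $\theta=1$ in the case of bounded support, and $\theta=\beta/(\beta-1)$ otherwise. Then $\log\|g\|_\infty\le C\sigma^\theta$ for $\sigma\ge1$. Fix $\Lambda>0$, take $k=\lceil\Lambda\sigma^\theta\rceil$, and let $\sigma\to\infty$. In the first case $r_k/\sigma\to0$. In the second, $(r_k/\sigma)^\beta=o(\sigma^\theta)$. In both, the infimum in (13) is at least $e^{-o(k)}$.

Thus $L_Q/L_P\ge\exp(-C/\Lambda-o(1))$, and
$$\limsup_{\sigma\to\infty}d_\sigma\le(1-e^{-C/\Lambda})\max_We^\ell .$$
Letting $\Lambda\to\infty$ completes the proof. □

## 3 Concluding Remarks

On the spaces covered by Theorem 3, the place of integrability is taken by a decay rate that is fixed by the geometry of the input space. On Hilbert space, every nonzero continuous kernel dominated by a Gaussian gives a universal family $S_1(K)$, and the exponent 2 cannot be lowered.

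The mechanism of approximation also changes. Park and Sandberg observe that their $L^1$ results remain true when the smoothing factors are confined to a set that clusters at zero, so that narrow kernels act as an approximate identity. In Theorem 3 the smoothing factors must instead cluster at infinity.

Several questions are left open. Our counterexamples use a copy of $\ell^p$, and we have not shown that type alone determines the critical exponent in an arbitrary infinite-dimensional space. We have not treated $S_0(K)$ for kernels that change sign. Finally, the density proofs proceed by duality and give no bound on the number of nodes.

## Appendix

**Lemma 4.** *Let $\nu$ be a probability measure on $X$ with bounded support, and let $Z_k$ be the centered sum of $k$ independent vectors with law $\nu$.*

1. *If $X$ has type $p<2$, then $k^{-1/p}Z_k\to0$ in probability.*
2. *If $X$ has type 2, then $k^{-1/2}Z_k$ converges in law to a centered Gaussian measure.*
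3. *In any $X$, $\mathbb E\|Z_k\|=o(k)$ uniformly over all $\nu$ carried by a fixed compact set.*

*Proof.* These facts are standard (Ledoux and Talagrand 1991, Chapters 7, 9, and 10). The second is the central limit theorem of Hoffmann-Jørgensen and Pisier (1976).

For the first, write a centered summand as $Y'+Y''$, where $Y'$ is centered and takes finitely many values, and $\mathbb E\|Y''\|^p<\epsilon$. The sum of $k$ copies of $Y'$ has $p$th moment $O(k^{p/2})$. By symmetrization and the type inequality, the sum of $k$ copies of $Y''$ has $p$th moment at most $Ck\epsilon$. Since $\epsilon$ is arbitrary, $\mathbb E\|Z_k\|^p=o(k)$.

For the third, round each summand to a fixed finite $\epsilon$-net of the compact set. This gives $\mathbb E\|Z_k\|\le2\epsilon k+C_\epsilon\sqrt k$. □

**Lemma 5.** *Let $\gamma$ be a centered Gaussian measure on $X$, possibly degenerate. If $f$ is bounded and continuous and $T_\gamma f=0$, then $f=0$.*

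*Proof.* By the Cameron–Martin formula, for each $\ell\in X^*$ the measure $e^\ell\gamma$ is a multiple of a translate of $\gamma$ (Bogachev 1998, Section 2.4). Hence $\int f(z+x)e^{t\ell(x)}d\gamma(x)=0$ for all real $t$. The integral is entire in $t$, so it also vanishes at $t=i$. The measure $f(z+\cdot)\gamma$ thus has zero Fourier transform, and $f(z+\cdot)$ vanishes on the support of $\gamma$. That support is a closed linear subspace (Bogachev 1998, Section 3.6), so $f(z)=0$. □

**Theorem (Gelfand and Shilov 1968, Chapter IV).** *For every $\tau>1$ there are a nonzero entire function $G$ on $\mathbb C$ and constants $a,b,C>0$ such that $|G(\xi+i\eta)|\le C\exp(-a|\xi|^\tau+b|\eta|^\tau)$ for all real $\xi,\eta$.*

This is the nontriviality of their space $S_{1/\tau}^{1-1/\tau}$.

**Theorem (Bartle and Graves 1952).** *A bounded linear map of one Banach space onto another has a continuous, not necessarily linear, right inverse.*
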